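# Latent State Decoding in Block MDPs with Many Actions: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study latent state decoding in Block MDPs with $n$ contexts and $A$ actions, of which only a few unknown ones may tell the latent states apart. A fixed behavior policy then needs order $nA$ samples. We show that an adaptive learner can pay $\log A$ in place of $A$. For two latent states, one informative action with second eigenvalue $\lambda$, and $A$ a small power of $n$, there is a sharp threshold at $n\log A/\sum_{j=1}^{H-1}(H-j)\lambda^{4j}$ episodes of length $H$. Below it no algorithm beats random guessing, and above it almost all contexts are decoded. More generally, every regular and separated Block MDP with reversible latent kernels is decoded exactly from $O(n\log n)$ transitions when $A\le n^{1/2-\beta}$, and the exponent $1/2$ is optimal. Without reversibility the cost can be polynomial in $A$: we exhibit models of complexity $n^{1+o(1)}A^{1/k}$ for every $k\ge2$. We apply these results to reward-free learning.

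## 1 Introduction

In a Block MDP (BMDP), a few latent states drive the dynamics of many observed contexts. Jedra, Lee, Proutière and Yun (2023) showed that the map from contexts to latent states can be learned without function approximation. With a fixed number of actions, $\omega(n)$ transitions under the uniform policy decode almost all $n$ contexts.

Their experiment includes an action that carries no information, because it sends every context to a uniformly random one. Suppose that nearly all actions are like this, and that the learner does not know which are not. The published decoding guarantees (Jedra et al., 2023; van Vuren et al., 2025) use at least order $nA$ transitions, as many as there are context-action pairs.

It is unclear how to do better. Observations have no meaning until the contexts are decoded, and decoding requires an informative action. We ask two questions. (i) How long does it take to find the actions that reveal the latent states? (ii) Which property of the latent dynamics sets this cost?

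**Contributions.**

*1. A sharp threshold for one informative action*

(a) For two latent states, we prove that no adaptive algorithm beats random guessing with $(1-\varepsilon)T^\star$ episodes, where $T^\star$ is an explicit multiple of $n\log A$ (Theorem 1). The proof develops a second moment method that is valid for adaptively collected data.

(b) We give an algorithm that decodes almost all contexts with $(1+\varepsilon)T^\star$ episodes when $A$ is a small power of $n$ (Theorem 2). It tests all actions in parallel by growing trees of transitions.

*2. General latent dynamics*

(a) If each latent kernel is reversible, $O(n\log n+An^{1/2+\beta})$ transitions suffice for exact decoding, for any $\beta>0$ (Theorem 3). All $A$ kernels may be different and unknown. For polynomially many actions, both terms are necessary up to the factor $n^\beta$.

(b) Reversibility cannot be dropped. An action that forgets the latent state after exactly $k$ steps can cost $n^{1+o(1)}A^{1/k}$ transitions to find (Theorem 4).

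*3. Reward-free learning*

For reversible models with $A\le n^{1/2-\beta}$, we obtain a sample complexity bound that does not depend on $A$ (Corollary 1).

## 2 Models and Objectives

### 2.1 Episodic block MDPs

There are $n$ contexts, $S$ latent states and $A$ actions. The decoding function $f$ maps contexts to latent states, and the sets $f^{-1}(s)$ are the clusters. Action $a$ has an $S\times S$ latent kernel $p_a$. It moves context $x$ to context $y$ with probability
$$P_a(x,y)=p_a(f(x),f(y))\,q(y\mid f(y)),$$
where $q(\cdot\mid s)$ is a distribution on $f^{-1}(s)$. An episode starts at a uniform context and has $H\ge2$ contexts, so $T$ episodes give $N=T(H-1)$ transitions.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. Logarithms are natural. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

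### 2.2 Adaptive latent state decoding

An *adaptive* learner chooses each action from everything observed so far and its own random bits. It cannot choose contexts. A *passive* learner follows Markov policies fixed in advance. Both output an estimate $\hat f$. We write $|\mathcal E|$ for the number of misclassified contexts under the best relabeling of the latent states.

### 2.3 Assumptions

The parameters $S,\eta,\gamma$ are fixed and known, while $A$ and the kernels may depend on $n$.

**Assumption 1 (regularity).** Any two cluster sizes are within a factor $\eta$ of each other. So are any two entries in a row or column of a kernel $p_a$, and any two emission probabilities in a cluster.

This is the regularity condition of Jedra et al. With $L=\eta^3$, it gives
$$\frac1{Ln}\le P_a(x,y)\le\frac Ln .\tag{1}$$

Call a list of actions *$\gamma$-separating* if, for all $s\ne s'$, it contains actions $a,b$ such that, for some latent states $u,v$,
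$$|p_a(s,u)-p_a(s',u)|\ge\gamma\quad\text{or}\quad|p_a(u,s)p_b(v,s')-p_a(u,s')p_b(v,s)|\ge\gamma .\tag{2}$$

**Assumption 2 (separation).** The set of all actions is $\gamma$-separating.

This quantifies the condition $I(\Phi)>0$ of Jedra et al.: two states have different rows or non-proportional columns. It asks for some informative actions, and requires nothing of the average action.

**Assumption 3 (reversibility).** Each $p_a$ satisfies detailed balance with respect to its own stationary distribution.

Assumption 3 is automatic when $S=2$.

**The needle model.** Let $n$ be even, let $f$ take each of the values $\pm1$ on $n/2$ contexts, and fix a known $\lambda\in(0,1)$. For one unknown action $a^\star$,
$$P_{a^\star}(x,y)=\frac{1+\lambda f(x)f(y)}n,\qquad\text{while } P_a(x,y)=\frac1n\text{ for }a\ne a^\star .$$
These are the first and third kernels in the experiment of Jedra et al., with the third repeated $A-1$ times. Assumptions 1–3 hold.

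## 3 Fundamental Lower Bound of Adaptive Decoding

Define
$$\Gamma(z)=\sum_{j=1}^{H-1}(H-j)z^j,\qquad T^\star=\frac{n\log A}{\Gamma(\lambda^4)} .$$
In this section $a^\star$ and the balanced function $f$ are drawn uniformly at random. The proofs are in Appendix A.

**Theorem 1.** *Fix $H\ge2$ and $\lambda,\kappa,\varepsilon\in(0,1)$, and let $A=\lfloor n^\kappa\rfloor$. In the needle model, every adaptive learner that uses at most $(1-\varepsilon)T^\star$ episodes has $\mathbb E|\mathcal E|=(1/2-o(1))n$.*

Two simpler bounds show what adaptivity gains and where the gain ends.

**Proposition 1.** *In the needle model, for any $H$, we have $\mathbb E|\mathcal E|=(1/2-o(1))n$ if (i) the learner is passive and $N=o(nA)$, or (ii) the learner is adaptive and $N=o(A\sqrt n)$.*

The threshold $T^\star$ does not correspond to a fixed number of transitions. The rate per transition, $\Gamma(\lambda^4)/(H-1)$, increases from $\lambda^4$ at $H=2$ to $\lambda^4/(1-\lambda^4)$ as $H$ grows. Long episodes help because the learner can act on a new context immediately, without waiting for it to recur.

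## 4 Action Search and Decoding Algorithms

### 4.1 Algorithms

**Growing trees in the needle model.** Fix $\varepsilon\in(0,1)$ and let $T_1=\lceil(1+\varepsilon)T^\star\rceil$. Let $U_i$ be the coefficient of $z^i$ in $(1+\Gamma(z)/n)^{T_1}$. Let $k$ maximize $U_k\lambda^{4k}$, and set $R=\lfloor n/(A^{1+\varepsilon/2}U_k)\rfloor$.

> **Algorithm 1: Needle search**
>
> 1. Draw a uniform default action $a_0$. Draw $AR$ distinct contexts uniformly at random and give $R$ of them to each action. They are *owned* by that action and are the roots, at depth $0$, of separate trees.
> 2. In each of $T_1$ episodes, play $a_0$ until the current context is owned, say by action $a$ at depth $i$. Then play $a$ until the episode ends. The context reached after $j$ plays of $a$ joins the same tree at depth $i+j$, provided that it is not yet owned and $i+j\le k$.
> 3. Call the set of depth-$k$ contexts of a tree, if nonempty, a *bag*. Run two batches of $n$ episodes. Whenever the initial context lies in a bag, play its owner first. With $(x_t,y_t)$ and $(x'_t,y'_t)$ the first transitions in the two batches, compute
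> $$W_a=\sum_{\text{bags }b\text{ of }a}\frac1{|b|}\sum_{t,t'}\mathbf 1\{x_t,x'_{t'}\in b\}\Big(\mathbf 1\{y_t=y'_{t'}\}-\frac1n\Big).$$
> 4. Run step 3 a total of $2\lceil6/\varepsilon\rceil-1$ times. Let $\hat a$ maximize the median of $W_a$.
> 5. Play only $\hat a$ for $\lceil n\sqrt{\log n}\rceil$ episodes, and apply the spectral clustering algorithm of Jedra et al. to these episodes.

**Comparing reversible actions.** In general there is no reference action to test against. We instead estimate the inner products $\langle P_a,P_b\rangle$ and select a few actions that approximately span all the others.

A *query forest* is a rooted forest whose non-root nodes are labeled by actions. The roots receive independent uniform contexts. A node labeled $a$, whose parent has context $x$, receives a context drawn from $P_a(x,\cdot)$. The learner fills the forest along its trajectory. Whenever the current context is that of a filled node with an unfilled child, it plays the label of one such child and records the outcome.

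A *double tree* for $(a,b)$ consists of two subtrees with a common root, one labeled $a$ and the other $b$. Each is $d$-ary down to depth $k$ and continues with single children below that depth. With $\ell=d^k$ and $i,j\ge k$, put
$$Y_{ij}=\frac n{\ell^2}\,\#\{\text{pairs of a depth-}i\ a\text{-node and a depth-}j\ b\text{-node with equal contexts}\}.$$
This estimates $\langle P_a^i,P_b^j\rangle$. To return from high powers to the kernels themselves, we use the polynomial
$$g(z)=z\sum_{j=k}^J\binom Jjz^{2j}(1-z^2)^{J-j}=\sum_ig_iz^i .\tag{3}$$
It has no term of degree below $k$, yet it is close to $z$ on $[-1,1]$ when $J/k$ is large.

> **Algorithm 2: Decoding under reversible dynamics** (parameters in Appendix C)
>
> 1. Start with an empty list $\mathcal B$ and repeat the following $M$ times.
>    - Estimate $\langle P_a,P_b\rangle$ for all $a$ and all $b\in\mathcal B\cup\{a\}$, by a median of means of copies of $\sum_{i,j}g_ig_jY_{ij}$.
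>    - Append to $\mathcal B=(b_1,b_2,\dots)$ the action with the largest estimated value of
> $$\Delta(a)=\min_c\Big\{\big\|P_a-\textstyle\sum_ic_iP_{b_i}\big\|_F^2+r^2\|c\|_2^2\Big\}.$$
> 2. Play every action of $\mathcal B$ order $\log n$ times at every context, and cluster as in Lemma 6.

### 4.2 Performance guarantees

The next three theorems are proved in Appendices B, C and D.

**Theorem 2.** *Fix $H\ge2$ and $\lambda\in(0,1)$. There is $\kappa_0>0$ with the following property. For all $\kappa\in(0,\kappa_0]$ and $\varepsilon\in(0,1)$, in every needle model with $A=\lfloor n^\kappa\rfloor$, Algorithm 1 uses $(1+\varepsilon+o(1))T^\star$ episodes and achieves $|\mathcal E|=o(n)$ w.h.p.*

Together with Theorem 1, this shows that the optimal error rate jumps from $1/2$ to $0$ at $T^\star$.

**Theorem 3.** *Fix $\beta\in(0,1/2)$ and suppose that Assumptions 1–3 hold. There is $C=C(S,\eta,\gamma,\beta)$ such that, for large $n$, all $A\le n$ and all $H\ge2$, Algorithm 2 runs in polynomial time, uses at most*
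$$C\big(n\log n+An^{1/2+\beta}\big)$$
*transitions, and achieves $|\mathcal E|=0$ with probability at least $1-1/n$.*

Thus $n^{1/2-\beta}$ actions cost no more, in order, than visiting every context once. By Theorem 1, the term $n\log n$ is needed even to beat random guessing when $A$ is a power of $n$. By Proposition 1(ii), the second term is optimal up to $n^\beta$.

To see what happens without reversibility, fix $k\ge2$ and consider the *shift model*. Its latent states are the elements of $\{\pm1\}^k$, its clusters have equal size, and $f=(f_1,\dots,f_k)$. Every action leads to a uniform context, except that
$$P_{a^\star}(x,y)=\frac1n\Big(1+\frac\lambda{k-1}\sum_{i=1}^{k-1}f_i(x)f_{i+1}(y)\Big).$$
Here $P_{a^\star}^k$ is the uniform kernel, while $P_{a^\star}^{k-1}$ is not.

**Theorem 4.** *The shift model satisfies Assumptions 1 and 2. Let $A=\lfloor n^\kappa\rfloor$ with $0<\kappa\le1/2$, and let $\beta>0$. For any $H\ge2$, exact decoding is possible w.h.p. from $n^{1+\beta}A^{1/k}$ transitions. With $n^{1-\beta}A^{1/k}$ transitions, every adaptive learner has $\mathbb E|\mathcal E|\ge(1-2^{-k}-o(1))n$ for some $(f,a^\star)$.*

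### 4.3 Sketches of the proofs

The following heuristic explains $T^\star$. Grow a tree with $a^\star$ until it has $\ell$ nodes at depth $k$. Two distant nodes at that depth carry the same context with probability $(1+\lambda^{2k})/n$. Counting such coincidences gives a squared signal-to-noise ratio of $\ell^2\lambda^{4k}/n$ per tree. Each action can afford about $n/(A\ell)$ trees, so we need $\ell\lambda^{4k}\gtrsim A$. Trees branch only when contexts recur, and after $T$ episodes the best value of $\ell\lambda^{4k}$ is about $\exp(T\Gamma(\lambda^4)/n)$.

For the lower bound, we expand the likelihood ratio over the even subgraphs of the observed transitions. For a fixed graph the terms are orthogonal, so each edge costs $\lambda^2$. Adaptivity destroys this orthogonality. Lemma 1 restores the cost $\lambda^2$, up to an arbitrarily small loss, on edges that lead to a new vertex, and pays a polylogarithmic factor on the others. Lemma 2 shows that the latter edges are too sparse to matter.

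## 5 Reward-Free RL in Block MDPs with Many Actions

In reward-free learning, rewards $r_h(x,a)\in[0,1]$ are revealed after data collection. The learner then outputs the optimal Markov policy $\hat\pi_r$ of its estimated model. Let $V^\pi(r)$ be the expected return of $\pi$, and let $V^\star(r)$ be its maximum over policies.

**Corollary 1.** *In the setting of Theorem 3, let $\varepsilon\in(0,1)$. After*
$$O\big(n\log n+An^{1/2+\beta}+(n+A\log n)/\varepsilon^2\big)$$
*transitions, $\sup_r\frac1H\big(V^\star(r)-V^{\hat\pi_r}(r)\big)\le\varepsilon$ with probability at least $1-2/n$.*

The proof is in Appendix E. For $A\le n^{1/2-\beta}$ the bound is $O(n\log n+n/\varepsilon^2)$. In comparison, Theorem 6 of Jedra et al., which does not assume reversibility, corresponds to order $nS^2A^2\log(SAH)/\varepsilon^2$ transitions.

## 6 Related Work

**Decoding in block models.** Sanders, Proutière and Yun (2020) treat uncontrolled block Markov chains, and Jedra et al. (2023) treat BMDPs with fixed $A$. The latter also outline an adaptive scheme that tunes the frequencies of latent state-action pairs after a uniform warm-up. By Proposition 1, that warm-up alone would cost order $nA$ here. Van Vuren et al. (2025) allow $A$ to grow. They decode exactly from $\omega(nA(S^3\vee\log n))$ transitions, under separation averaged over the actions. Lei, Zhang and Zhu (2023) study passively observed multilayer block models in which every layer is informative.

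**Searching among many actions.** Lee et al. (2023) learn lumpable contextual bandits from $\tilde O(S(n+A)/\varepsilon^2)$ samples. Graf, Thuot and Verzelen (2025) cluster items by searching for a discriminating feature. Both first shrink the action set, as we do. Their feedback is a number whose mean is informative, whereas ours is another undecoded context.

**Adaptive random graphs.** Bohman et al. (2011) color random edges online so as to create a giant component in each of $r$ colors. They show that order $n\log r$ edges are necessary and that order $n\sqrt r$ suffice. Their lower bound is the closest precedent that we know for the logarithm in Theorem 1. Connectivity alone does not determine our threshold, which depends on $\lambda$.

**Techniques.** Broadcasting on trees and cycle counts are standard tools for sparse block models (Evans et al., 2000; Mossel, Neeman and Sly, 2015). Counting coincidences between the endpoints of random walks comes from graph property testing (Goldreich and Ron, 2000; Czumaj, Peng and Sohler, 2015). Kapralov, Kochetkova and Wrzos-Kaminska (2026) combine walks of several lengths. Those algorithms can restart a walk at a chosen vertex, which our learner cannot. Our greedy selection follows the determinant arguments of Awerbuch and Kleinberg (2008) and Abbasi-Yadkori et al. (2011). Lemma 6 combines sample splitting (McSherry, 2001) with Scheffé sets (Devroye and Lugosi, 2001), and Appendix B uses the method of Wormald (1995).

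## 7 Conclusion and Future Work

Adaptive exploration can reduce the price of a large action set from linear to logarithmic. It does so under reversible latent dynamics, while dynamics that forget the state in finitely many steps can keep the price polynomial.

The exact constant is established only for the needle model with $\kappa\le\kappa_0$. For $\kappa_0<\kappa<1/2$ we determine only the order. The constant in Theorem 3 is large and has not been optimized. A natural next step is to find the exact threshold for a general informative kernel.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- T. Bohman, A. Frieze, M. Krivelevich, P.-S. Loh, B. Sudakov. Ramsey games with giants. *Random Struct. Algorithms*, 2011.
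- D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. STOC, 2015.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.
- M. Graf, V. Thuot, N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209, 2025.
- Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun. Nearly optimal latent state decoding in Block MDPs. AISTATS, 2023.
- M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. 2026.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
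- J. Lei, A. Zhang, Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773, 2023.
- F. McSherry. Spectral partitioning of random graphs. FOCS, 2001.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.
- J. Sanders, A. Proutière, S.-Y. Yun. Clustering in block Markov chains. *Ann. Statist.*, 2020.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- T. van Vuren, F. Sloothaak, M. Wolf, J. Sanders. Asymptotically optimal reinforcement learning in Block Markov Decision Processes. arXiv:2510.13748, 2025.
- N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.*, 1995.

## A Proofs of Theorem 1 and Proposition 1 – Lower Bounds

### A.1 Reduction to a likelihood ratio

Split the contexts uniformly at random into $m=n/2$ ordered pairs, and write them as $(v,j)$ with $v\in[m]$ and $j=\pm1$. The learner is not told the pairing. Draw independent uniform signs $\sigma_v$ and set $f(v,j)=j\sigma_v$. Then $f$ is a uniform balanced function.

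Let $\mathbb P_a$ be the joint law of the pairing and the data, including the learner's random bits, when $a^\star=a$. Let $\mathbb P_0$ be this law when every action leads to a uniform context. Under $\mathbb P_0$ the contexts are i.i.d. uniform, and the data are independent of the pairing.

Let $N_a$ be the number of plays of $a$. If the $s$-th play goes from $(u_s,j)$ to $(v_s,j')$, put $J_s=jj'$. Then
$$\frac{d\mathbb P_a}{d\mathbb P_0}=\mathbb E_\sigma\prod_{s\le N_a}(1+\lambda J_s\sigma_{u_s}\sigma_{v_s}).\tag{4}$$
Call play $s$ *fresh* if $v_s$ differs from $u_s$ and from all pairs involved in earlier plays of $a$.

Under $\mathbb P_a$, given the pairing and the data, the signs of the pairs absent from (4) remain independent and uniform. Since $|\mathcal E|=\frac12\big(n-|\sum_x\hat f(x)f(x)|\big)$, we get
$$\mathbb E_a|\mathcal E|\ge n/2-2\,\mathbb E_a\min(N_a,n)-\sqrt n .\tag{5}$$

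*Proof of Proposition 1.* (i) At every step, each context has probability at most $2/n$. As the policies are fixed in advance, $\sum_a\mathbb E_aN_a\le2N$. Now average (5) over $a$.

(ii) Choose an integer $B=o(\sqrt n)$ with $N/A=o(B)$. Averaged over $a$, we have $\mathbb P_0(N_a>B)=o(1)$. The first $B$ plays of $a$ are all fresh with $\mathbb P_0$-probability $1-O(B^2/n)$. If $N_a\le B$ and all plays are fresh, they form a forest and (4) equals $1$. This event therefore has the same probability under $\mathbb P_a$, and (5) applies. ∎

For Theorem 1, let $B=\lceil n\log^2n/A\rceil=o(n)$. Since $N=O(n\log n)$, the average of $\mathbb P_0(N_a>B)$ is again $o(1)$. From now on we work under $\mathbb P_0$, fix $a$, and keep only its first $B$ plays.

We will show that the truncated version of (4) tends to $1$ in probability, uniformly in $a$ and in the learner. The total variation distance between $\mathbb P_a$ and $\mathbb P_0$ is then $o(1)$ on average over $a$. So is $\mathbb P_a(N_a>B)$, and (5) proves the theorem.

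Fix constants $\lambda^2<\theta<\theta_1<\theta_2$ and $\theta_2^2<\zeta<1$ with $\Gamma(\zeta)\le(1+\varepsilon/2)\Gamma(\lambda^4)$. Then
$$e^{T\Gamma(\zeta)/n}\le A^{1-\varepsilon/2}.\tag{6}$$

### A.2 A second moment bound for adaptive data

View play $s$ as an edge $u_sv_s$ of a multigraph $G$ on $[m]$. Give it weight $w_s=\theta$ if it is fresh, and $w_s=K:=\log^6n$ otherwise. Let $\partial F$ be the set of vertices of odd degree in an edge set $F$. For $W\subseteq[m]$, define
$$Z_t(W)=\sum_{F\subseteq[t]:\,\partial F=W}\ \prod_{s\in F}\lambda J_s,\qquad\Xi_t(W)=\sum_{F\subseteq[t]:\,\partial F=W}\ \prod_{s\in F}w_s .$$
Both are frozen after the last play. The truncated likelihood ratio is $Z_B(\emptyset)$.

**Lemma 1.** *$|Z_B(\emptyset)-1|/\sqrt{\Xi_B(\emptyset)}\to0$ in probability.*

*Proof.* Let $q=\log^2n$ and $\rho_t(W)=|Z_t(W)|/\sqrt{\Xi_t(W)}$, with $0/0=0$. We show by induction on $t$ that $\|\rho_t(W)\|_{L^q}\le2$ for every $W$. This holds at $t=0$. All $o(1)$ terms below are uniform in $t$ and $W$.

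Put $W_s=W\triangle\{u_s\}\triangle\{v_s\}$. Grouping edge sets by their last edge gives
$$Z_t(W)=\mathbf 1\{W=\emptyset\}+\sum_{s\le t}\lambda J_sZ_{s-1}(W_s),\qquad\Xi_t(W)=\mathbf 1\{W=\emptyset\}+\sum_{s\le t}w_s\Xi_{s-1}(W_s).$$
Let $\rho^*$ be the maximum of $\rho_s(W\triangle\{u\}\triangle\{v\})$ over $s<t$ and $u,v\in[m]$. There are at most $n^3$ terms, so $\|\rho^*\|_{L^q}\le2n^{3/q}=2+o(1)$.

*Fresh plays.* A fresh play $s$ contributes to $Z_t(W)$ only if $v_s\in W$ and every element of $W$ has appeared by the end of play $s$. Hence at most one fresh play contributes, and none does if $W=\emptyset$. Its contribution has absolute value at most $\lambda\theta^{-1/2}\rho^*\sqrt{\Xi_t(W)}$.

*Other plays.* Let $M$ be their total contribution. For an integer $b$, let $M_b$ retain only the terms with $\Xi_s(W)\le2^b$. The sign $J_s$ is uniform given the pairing, the past and $(u_s,v_s)$, and these determine $\Xi_s(W)$. So $M_b$ is the final value of a martingale. Its squared increments sum to at most $(\rho^*)^22^b/K$.

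Burkholder's inequality states that $\|\sum_sd_s\|_{L^q}\le(q-1)\|(\sum_sd_s^2)^{1/2}\|_{L^q}$ for martingale differences and $q\ge2$. Therefore
$$\|M_b\|_{L^q}\le q\,\|\rho^*\|_{L^q}\sqrt{2^b/K}.$$
If $2^{b-1}<\Xi_t(W)\le2^b$, then $M=M_b$. Nonzero values of $\Xi_t(W)$ lie in $[\theta^B,(1+K)^B]$, so at most $n^2$ values of $b$ occur. It follows that
$$\big\|M/\sqrt{\Xi_t(W)}\big\|_{L^q}\le n^{2/q}\,q\,\|\rho^*\|_{L^q}\sqrt{2/K}=o(1).\tag{7}$$

Altogether $\|\rho_t(W)\|_{L^q}\le\max(1,2\lambda/\sqrt\theta)+o(1)\le2$, which closes the induction. The lemma is (7) with $t=B$ and $W=\emptyset$. ∎

An edge set with $\partial F=\emptyset$ is an edge-disjoint union of cycles, where loops and double edges count as cycles. So
$$\Xi_B(\emptyset)\le\exp\Big(\sum_{\text{cycles }C\text{ of }G}\ \prod_{s\in C}w_s\Big).\tag{8}$$
It remains to show that the sum in (8) tends to zero in probability.

### A.3 The forest of plays

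We build a graph $\mathcal G$ whose *nodes* carry contexts. For a play of $a$ from $x$ to $y$, do the following.

1. If no node carries $x$, create a root carrying $x$.
2. Create a node carrying $y$, and join it by a *tree edge*, as a child, to the first node carrying $x$.

If the pair of a new node already occurs at an earlier node, call the new node *linked*, and join it by a *link* to the first node of that pair. There are at most $2B$ nodes, numbered in order of creation. Contracting the links gives $G$. A play is fresh exactly when the child it creates is not linked.

Reveal the data in order, and reveal the pairing only among the contexts carried by nodes. Just before the link of a new node $z$ is revealed, for each earlier node $u$,
$$\mathbb P_0(z\text{ is linked to }u\mid\text{past})\le2/n.\tag{9}$$
For a child, this holds because its context is uniform. For a root, it holds because the partner of the context of $u$, if still unrevealed, is uniform among at least $n-2B$ contexts.

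Let $\omega_w(z)=\zeta^{i}$ if $z$ descends from $w$ by $i\ge0$ tree edges, and $\omega_w(z)=0$ otherwise. Let $\deg(z)$ be the number of links at $z$. Put $\ell_0=\lceil\sqrt{\log n}\rceil$ and $r_0=\lceil2/\kappa\rceil$.

**Lemma 2.** *W.h.p. the following hold.*

*(a) For all $w$, $\sum_z\omega_w(z)\le A^{1-\varepsilon/2+o(1)}$.*

*(b) For all $w$, $\sum_z\omega_w(z)\deg(z)\le6\log n$.*

*(c) No simple path of $\mathcal G$ with at most $\ell_0$ nodes contains $r_0$ linked nodes.*

*Proof.* (a) Fix an index $w$, and let $Y$ be the current value of the sum. After the episode that creates $w$, we have $Y\le H$. At the start of a later episode, let $h(x)$ be the weight $\omega_w$ of the first node carrying $x$, or $0$ if there is none. Then $\sum_xh(x)\le Y$.

The contexts $x_1,\dots,x_H$ of the episode are i.i.d. uniform. Suppose that they are distinct. The parent of a child created at step $i$ is then an old node, a new root, or the child created at step $i-1$. So $Y$ increases by at most
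$$\sum_{i<H}h(x_i)(\zeta+\dots+\zeta^{H-i}),$$
whose mean is at most $\Gamma(\zeta)Y/n$.

In all cases the increase is at most $H\max_ih(x_i)\le H$. Given any one $x_i$, the episode repeats a context with probability $O(1/n)$. The mean increase is therefore at most $(\Gamma(\zeta)+o(1))Y/n$.

Let $p=\log n$ and $\bar Y=Y+\log^2n$. Since $pH/\bar Y=o(1)$, each episode multiplies $\mathbb E\bar Y^p$ by at most $1+p(\Gamma(\zeta)+o(1))/n$. By Markov's inequality, with probability at least $1-n^{-2}$,
$$\bar Y\le e^2(H+\log^2n)\,e^{(\Gamma(\zeta)+o(1))T/n}.$$
Apply (6) and a union bound over $w$.

(b) A link from $z$ to $u$ adds $\omega_w(z)+\omega_w(u)\le2$ to the sum $Y'$ in (b). By (9), the conditional means of these increments add up to some $V\le(4B/n)\sum_z\omega_w(z)$. On the event (a), $V=o(1)$. Since $e^{t/2}\le1+t$ on $[0,2]$, the process $e^{Y'/2-V}$ is a supermartingale. Hence $\mathbb P_0(Y'>6\log n,\ V\le1)\le en^{-3}$, and a union bound applies.

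(c) W.h.p. no context is visited more than $\log^2n$ times, so no node has more children than that. A path with $j$ links consists of $j+1$ tree segments, each with one top node. We describe the path by three items.

- Its pattern, meaning the type and orientation of each edge and the positions of the linked nodes. There are at most $\ell_08^{\ell_0}$ patterns.
- The indices of the top nodes, with at most $(2B)^{j+1}$ choices.
- The birth rank of every other node among its siblings, with at most $(\log^2n)^{\ell_0}$ choices.

Each described node is identified before its link is revealed. Suppose that the pattern has $r\ge r_0$ linked nodes. Among them, $j$ must link to a specified earlier node, and the other $r-j$ must link to some node. By (9), this has probability at most $(2/n)^j(4B/n)^{r-j}$. The union bound over all descriptions gives
$$\ell_0(8\log^2n)^{\ell_0}\cdot2B\,(4B/n)^{r_0}=o(1).\qquad∎$$

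### A.4 Summing over cycles

For a simple path or cycle of $\mathcal G$, let $\ell$ be its number of tree edges and $r$ its number of linked nodes. It has at most $r$ links, hence at most $\ell+r+1$ nodes. Cutting it into pieces of at most $\ell_0$ nodes, Lemma 2(c) gives $r\le2r_0\ell/\ell_0+3r_0$. So for every fixed $c$, uniformly over paths and cycles,
$$(\log n)^{cr}\le n^{o(1)}(1+o(1))^\ell.\tag{10}$$

Let $Q(w,z)=\theta_2^i$ if $z$ descends from $w$ by $i$ tree edges, and $Q(w,z)=0$ otherwise. Cauchy–Schwarz gives
$$(Qv)(w)^2\le\Big(\sum_z\omega_w(z)\Big)\sum_{z\text{ descending from }w}(\theta_2^2/\zeta)^{\operatorname{dist}(w,z)}v(z)^2 .$$
A node has at most one ancestor at each distance. Summing over $w$ and using Lemma 2(a) yields $\|Q\|^2\le A^{1-\varepsilon/2+o(1)}$.

Let $\Lambda$ be the adjacency matrix of the links and $D=\operatorname{diag}(\deg)$, so that $-D\preceq\Lambda\preceq D$. The same computation with Lemma 2(b) gives, for a constant $C_0$,
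$$\|Q\Lambda Q^\top\|\le\|QD^{1/2}\|^2\le C_0\log n .$$

A tree path from $z$ to $z'$ has $\theta_2^\ell\le(Q^\top Q)(z,z')$. The sum of $\theta_2^\ell$ over oriented simple paths with $j$ links is therefore at most
$$(Q\mathbf 1)^\top(Q\Lambda Q^\top)^j(Q\mathbf 1)\le2B\|Q\|^2(C_0\log n)^j.$$
By (10), each such path has $\theta_1^\ell\le n^{o(1)}(2C_0\log n)^{-j}\theta_2^\ell$. Summing over $j$, we find that w.h.p.
$$X:=\sum_{\text{oriented simple paths}}\theta_1^\ell\le n^{o(1)}B\|Q\|^2\le nA^{-\varepsilon/2+o(1)} .$$

Now follow $X'=\sum_{\text{cycles of }\mathcal G}\theta_1^\ell$ as the nodes are created. A cycle consists of the link of its youngest node $z$ and a path from $z$ that existed before this link. By (9), the conditional means of the increments of $X'$ add up to at most $2X/n$, which is at most $A^{-\varepsilon/3}$ w.h.p. Stop the process before that sum exceeds $A^{-\varepsilon/3}$ and apply Markov's inequality. This gives $X'\le A^{-\varepsilon/4}$ w.h.p.

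Finally, every cycle of $G$ lifts to a distinct cycle of $\mathcal G$, by inserting links within each pair. Its weight is at most $\theta^\ell(K/\theta)^r$, which is at most $n^{o(1)}\theta_1^\ell$ by (10). The sum in (8) is thus at most $n^{o(1)}X'=o(1)$ w.h.p. Lemma 1 gives $Z_B(\emptyset)\to1$ in probability, and Theorem 1 follows. ∎

## B Proof of Theorem 2 – Needle Search

Here $C,C_1,C_2$ depend only on $\lambda$ and $H$. We condition on $a_0\ne a^\star$, which has probability $1-1/A$. Put $\lambda_a=\lambda\mathbf 1\{a=a^\star\}$, with the convention $0^0=1$.

**The depth.** We have $\sum_iU_i\lambda^{4i}=(1+\Gamma(\lambda^4)/n)^{T_1}=A^{1+\varepsilon+o(1)}$. The distribution proportional to $U_i\lambda^{4i}$ has mean $O(\log n)$, so half of its mass lies on $O(\log n)$ values. By the choice of $k$,
$$U_k\lambda^{4k}\ge A^{1+\varepsilon-o(1)},\qquad\sum_{i\le k}U_i\le\frac{U_k}{1-\lambda^4}.\tag{11}$$
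Also $\lambda^{-4k}\le U_k\le(1+\Gamma(1)/n)^{T_1}\le A^C$. Hence $k=O(\log n)$. For $\kappa_0$ small we have $R\to\infty$ and $RU_k\lambda^k\ge nA^{-C_1}$.

**The growth of the trees.** Let $X_t(a,i,r,s)$ count, after $t$ episodes, the contexts of latent state $s$ that are owned by $a$ at depth $i$ and whose root has latent state $r$. Let $\omega_s$ be the sum of the coordinates with last index $s$, divided by $n$, and let $\omega=\omega_++\omega_-$.

A given owned context is the first owned context of the episode, and is met at position $e$, with probability $(1-\omega)^{e-1}/n$. If its state is $s$, then $j$ steps later the state is $s'$ with probability $(1+\lambda_a^jss')/2$. The context is then uniform in that cluster, so it was unowned at the start of the episode with probability $1-2\omega_{s'}$. The conditional mean of $X_{t+1}-X_t$ is therefore $\Psi(X_t)$, where
$$\Psi(X)(a,i,r,s')=\frac{1-2\omega_{s'}}n\sum_{j=1}^{i\wedge(H-1)}\sum_{e=1}^{H-j}(1-\omega)^{e-1}\sum_s\frac{1+\lambda_a^jss'}2X(a,i-j,r,s),$$
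up to an $\ell_1$ error of $O(1/n)$ from episodes that repeat a context. On $\{X\ge0,\ \|X\|_1\le n\}$, the map $\Psi$ is $C/n$-Lipschitz in $\ell_1$.

Let $\bar X_{t+1}=\bar X_t+\Psi(\bar X_t)$, starting from $\bar X_0(a,i,r,s)=\frac R2\mathbf 1\{i=0,\ r=s\}$. By induction,
$$\bar X_t(a,i,r,s)=\tfrac R4\,u_i(t)\,(1+\lambda_a^irs),\qquad u_i(t+1)=u_i(t)+\frac1n\sum_{j=1}^{i\wedge(H-1)}\sum_{e=1}^{H-j}(1-\bar\omega_t)^eu_{i-j}(t),$$
where $\bar\omega_t=\|\bar X_t\|_1/n$. With $\bar\omega_t$ replaced by $0$, this recursion produces $U_i$ at time $T_1$. Induction and (11) give $0\le u_i(t)\le U_i$ and $\bar\omega_t\le A^{-\varepsilon/2}/(1-\lambda^4)$. Each term of $u_k(T_1)$ carries at most $Hk$ factors $1-\bar\omega_t$, so $u_k(T_1)=(1-o(1))U_k$.

The martingale part of $X_t$ has dimension $4A(k+1)$ and increments of Euclidean norm at most $2H$. By Doob's inequality, its largest $\ell_1$ norm has mean $O(\sqrt{An}\log n)$. The random choice of roots gives $\mathbb E\|X_0-\bar X_0\|_1\le A\sqrt R\le\sqrt{An}$. By Markov's and Grönwall's inequalities, w.h.p.
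$$\|X_{T_1}-\bar X_{T_1}\|_1\le\sqrt{An}\,\log^2n\cdot e^{CT_1/n}\le\sqrt n\,A^{C_2}.$$
Choose $\kappa_0$ so that also $\kappa_0(C_1+C_2)<1/2$. This error is then $o(RU_k\lambda^k)$. Writing $M_b=\sum_{x\in b}f(x)$, the bags of $a^\star$ satisfy w.h.p.
$$\sum_b|b|=(1+o(1))RU_k,\qquad\sum_b|M_b|\ge\sum_{r,s}rs\,X_{T_1}(a^\star,k,r,s)=(1+o(1))RU_k\lambda^k .\tag{12}$$

**The test.** Condition on the bags. Independent plays of $a$ at $x$ and $x'$ lead to the same context with probability $(1+\lambda_a^2f(x)f(x'))/n$. Hence
$$\mu_a:=\mathbb EW_a=\frac{\lambda_a^2}n\sum_b\frac{M_b^2}{|b|}\le1.$$
This vanishes for $a\ne a^\star$. By (12) and Cauchy–Schwarz, $\mu_{a^\star}\ge(1-o(1))\mu$, where $\mu=\lambda^{2k+2}RU_k/n$.

The statistic $W_a$ is a sum of $n^2$ terms $h_{tt'}$ built from two independent i.i.d. samples. Each action has at most $R$ bags, so $\mathbb Eh_{tt'}^2\le3R/n^3$. For $x_t\in b$,
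$$\mathbb E[h_{tt'}\mid x_t,y_t]=\frac{\lambda_aM_bf(y_t)}{|b|\,n^2},$$
and this conditional mean has second moment $\mu_a/n^4$. Terms that share no index are independent. Thus
$$\operatorname{Var}W_a\le\frac{3R}n+\frac{2\mu_a}n\le\frac{5R}n .$$

By (11), $\mu^2n/R=\lambda^4(RU_k/n)\,U_k\lambda^{4k}\ge A^{\varepsilon/2-o(1)}$. By Chebyshev's inequality, each $W_a$ falls on the wrong side of $\mu/2$ with probability at most $A^{-\varepsilon/3}$. Its median over the repetitions does so with probability $O(A^{-2})$. Hence $\hat a=a^\star$ w.h.p.

**Decoding.** Theorem 2 of Jedra et al. concerns regular BMDPs with fixed cluster proportions and fixed, separated latent kernels. It states that, when $TH=\omega(n)$, spectral clustering misclassifies a fraction $O(\sqrt{nSA/(TH)})$ of the contexts w.h.p. Applied to the single action $a^\star$, it shows that step 5 gives $|\mathcal E|=o(n)$ w.h.p. Steps 3–5 use $o(T^\star)$ episodes. ∎

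## C Proof of Theorem 3 – Reversible Dynamics

### C.1 Filling a query forest

**Lemma 3.** *Suppose that Assumption 1 holds, and fix $\delta>0$. Consider a query forest of depth $h$, with at most $n^{1-\delta}$ internal nodes and at most $D\le n$ children per node. For large $n$, it is filled within $O(n(hD+\log n))$ transitions with probability at least $1-n^{-4}$.*

*Proof.* Give each node an independent random seed that determines its context from that of its parent. Generate the trajectory by using this seed at the step that fills the node, and new seeds at all other steps. No seed is used twice, so the trajectory has the correct law. The filled contexts agree with those of the complete forest.

By (1), given the earlier nodes, a node carries any specified context with probability at most $L/n$. So the probability that some $j=\lceil6/\delta\rceil$ internal nodes share a context is at most $n(Ln^{-\delta})^j=O(n^{-5})$. Outside this event, at most $jD$ steps ever fill a node from any one context.

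Fix a node $z$. Call a step a *success* if the next action is taken at the context of the deepest ancestor of $z$ filled before that step. By (1) and the uniform restarts, each step is a success with conditional probability at least $1/(Ln)$.

While a given proper ancestor is the deepest filled one, every success except possibly the last is followed by a step that fills a node from its context. So $z$ is filled once there have been more than $h(jD+1)$ successes. A Chernoff bound and a union bound over at most $n^2$ nodes conclude the proof. ∎

### C.2 Inner products

In a double tree, the two subtrees are independent given the uniform root. Moreover, given all their ancestors, the $2\ell$ nodes in $Y_{ij}$ have independent contexts. By (1), one pair of them coincides with probability at most $L/n$, and two distinct pairs do so with probability at most $L^2/n^2$. Hence
$$\mathbb EY_{ij}=\langle P_a^i,P_b^j\rangle,\qquad\mathbb EY_{ij}^2\le L^2+Ln/\ell^2.\tag{13}$$

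For an $S\times S$ matrix $p$, let $\iota(p)(x,y)=p(f(x),f(y))\,q(y\mid f(y))$. The map $\iota$ is linear and multiplicative, and $\iota(p_a)=P_a$. Assumption 1 gives $|f^{-1}(s)|\cdot\|q(\cdot\mid s')\|_2^2\in[1/\eta,\eta^2]$. Therefore
$$\eta^{-1/2}\|p\|_F\le\|\iota(p)\|_F\le\eta\|p\|_F.\tag{14}$$
Also $\|P_a\|_F^2\le L$ by (1).

**Lemma 4.** *Suppose that Assumptions 1 and 3 hold, and fix $\epsilon>0$. For large $n$, any $n^{1/2-\beta/2}$ inner products $\langle P_a,P_b\rangle$ can be estimated to within $\epsilon$ from $O(n\log n)$ transitions, with probability at least $1-n^{-3}$.*

*Proof.* Let $\xi>0$ be a small constant and $d$ a large integer constant. Put $k=\lceil\log n/(2\log d)\rceil$, so that $\sqrt n\le\ell\le d\sqrt n$, and put $J=\lceil2k/\xi^2\rceil$.

On $[-1,1]$, definition (3) reads $g(z)=z\,\mathbb P(\mathrm{Bin}(J,z^2)\ge k)$. If $|z|\le\xi$, then $|g(z)-z|\le\xi$. Otherwise the binomial has mean at least $2k$, so $|g(z)-z|\le e^{-k/4}\le\xi$ for large $n$. The monomials of $g$ have degrees between $2k+1$ and $2J+1$, and $\sum_i|g_i|\le3^J$.

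Let $\Pi$ be the diagonal matrix of the stationary distribution of $p_a$. Its diagonal entries are within a factor $\eta$ of each other. By reversibility, $\Pi^{1/2}p_a\Pi^{-1/2}$ is symmetric with spectrum in $[-1,1]$. With (14), this gives
$$\|g(P_a)-P_a\|_F\le\eta^{3/2}\sqrt S\,\xi .$$
Choose $\xi$ so that $|\langle g(P_a),g(P_b)\rangle-\langle P_a,P_b\rangle|\le\epsilon/2$ for all $a,b$. Then choose $d$ so that $3^{4J}\le n^{\beta/8}$ for large $n$.

Use double trees of depth $2J+1$. By (13) and Minkowski's inequality, $\sum g_ig_jY_{ij}$ has mean $\langle g(P_a),g(P_b)\rangle$ and second moment at most $2L^23^{4J}$. A median of means of $O(n^{\beta/8}\log n)$ independent copies is therefore within $\epsilon/2$ of this mean with probability at least $1-n^{-5}$.

Each double tree has $O(\sqrt n\log n)$ nodes, so the whole forest has at most $n^{1-\beta/4}$ nodes. Apply Lemma 3 with $D=2d$ and $h=O(\log n)$. ∎

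### C.3 Selecting the actions

Let $r=\gamma/(12\sqrt\eta)$. Let $M$ be the least positive integer with $(3/2)^M>(1+ML/r^2)^{S^2}$.

**Lemma 5.** *Step 1 of Algorithm 2 uses $O(n\log n+An^{1/2+\beta})$ transitions. With probability $1-O(n^{-2})$, it returns a $\gamma/(2M)$-separating list.*

*Proof.* Let $\Sigma$ be the Gram matrix of the current $P_{b_i}$, and let $v_a=(\langle P_a,P_{b_i}\rangle)_i$. Then
$$\Delta(a)=\|P_a\|_F^2-v_a^\top(\Sigma+r^2I)^{-1}v_a .$$
All entries and dimensions are bounded, and $\Sigma\succeq0$. So a small enough constant $\epsilon$ in Lemma 4 gives every $\Delta(a)$ to within $r^2/4$. We need $O(1+An^{-1/2+\beta/2})$ calls of that lemma, which gives the stated cost and probability.

By the Schur complement formula, appending $a$ multiplies $\det(I+\Sigma/r^2)$ by $1+\Delta(a)/r^2$. Each $\Delta(a)$ is nonincreasing as the list grows. If $\max_a\Delta(a)>r^2$ at the end, then every round multiplied the determinant by at least $3/2$. But $\Sigma$ has rank at most $S^2$ and trace at most $ML$, which contradicts the choice of $M$.

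Thus $\Delta(a)\le r^2$ for all $a$. By (14), each $p_a$ is entrywise within $\gamma/12$ of some $\sum_ic_ip_{b_i}$ with $\|c\|_1\le\sqrt M$. Substituting these combinations changes either expression in (2) by at most $\gamma/2$. The first expression is linear in the kernel, and the second is bilinear. Expanding them shows that $\mathcal B$ is $\gamma/(2M)$-separating. ∎

### C.4 Exact decoding

**Lemma 6.** *Suppose that Assumption 1 holds, and fix $M$ and $\gamma'>0$. Given a $\gamma'$-separating list $b_1,\dots,b_M$, one can recover $f$ in polynomial time from $O(n\log n)$ transitions, with probability $1-O(n^{-2})$.*

*Proof.* Define distributions on $[M]\times[n]$ by $F_x(i,y)\propto P_{b_i}(x,y)$ and $G_x(i,y)\propto P_{b_i}(y,x)$. Both depend only on $s=f(x)$. Let $\alpha_u=|f^{-1}(u)|/n\ge1/(\eta S)$. The two distributions give the set $\{i\}\times f^{-1}(u)$ the respective masses
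$$p_{b_i}(s,u)/M\qquad\text{and}\qquad\alpha_up_{b_i}(u,s)/c_s,\quad\text{where }c_s\le M.$$
For any sets $E,E'$, we have $|G_x(E)G_{x'}(E')-G_{x'}(E)G_x(E')|\le2d_{TV}(G_x,G_{x'})$. So (2) implies, whenever $f(x)\ne f(x')$,
$$\max\{d_{TV}(F_x,F_{x'}),\ d_{TV}(G_x,G_{x'})\}\ge\tau:=\frac{\gamma'}{2(\eta SM)^2}.$$

Collect two batches of $t=\lceil C\log n\rceil$ outcomes of each $b_i$ at each context. By (1) and a Chernoff bound, this takes $O(n\log n)$ transitions with probability $1-O(n^{-2})$. As in Lemma 3, the outcomes may be taken to be independent.

*First batch.* Let $\hat P$ be the empirical version of $P=P_{b_i}$. Then $\hat P-P$ is a sum of independent centered matrices $Z$ of norm at most $2/t$. Both $\|\sum\mathbb EZZ^\top\|$ and $\|\sum\mathbb EZ^\top Z\|$ are at most $L/t$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\mathbb P(\|\hat P-P\|>\epsilon)\le2n\exp\Big(-\frac{\epsilon^2/2}{L/t+2\epsilon/(3t)}\Big),$$
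which is at most $n^{-2}$ for any fixed $\epsilon$ and large $C$.

Take the best rank-$S$ approximation of $\hat P$, and clip its entries to the interval in (1). Since $P$ has rank at most $S$, the result is within $\sqrt{8S}\,\epsilon$ of $P$ in Frobenius norm. Use these matrices to define estimates $\tilde F_x$ and $\tilde G_x$.

Before normalization, $F_x$ and $G_x$ have mass at least $M/L$. So each of the two total variation errors is at most $L\sqrt{8S}\,\epsilon$ on average over $x$. For small $\epsilon$, every cluster contains a context $z$ with $d_{TV}(\tilde F_z,F_z)\le\tau/8$, and likewise for $G$.

Consider the $2n^2$ sets $\{\tilde F_z>\tilde F_{z'}\}$ and $\{\tilde G_z>\tilde G_{z'}\}$. Attach to $x$ the $F_x$-masses of the former and the $G_x$-masses of the latter. Contexts in the same cluster get the same vector. For contexts in different clusters, take accurate representatives $z,z'$ of the two clusters. On the corresponding set, the two vectors differ by at least $\tau-4\cdot\tau/8=\tau/2$.

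*Second batch.* Estimate each mass by the corresponding fraction of the transitions that leave, or enter, $x$. The numerator and the denominator are sums of independent Bernoulli variables. The ratio of their means is the desired mass, and the denominator has mean at least $Mt/L$. For large $C$, Bernstein's inequality makes all $2n^3$ estimates accurate to $\tau/10$ with probability $1-O(n^{-2})$.

Put two contexts in the same cluster when all their estimates differ by at most $\tau/4$. This recovers $f$. ∎

Lemmas 5 and 6 prove Theorem 3.

## D Proof of Theorem 4 – The Shift Model

Regularity holds because $\lambda<1$. States that differ in one of the first $k-1$ coordinates have different rows in $p_{a^\star}$. States that differ in the last coordinate have different columns, and these are not proportional because all columns sum to one. So $a^\star$ alone is $\gamma$-separating for some $\gamma=\gamma(k,\lambda)$.

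**Upper bound.** We have $\|P_a^{k-1}\|_F^2=1$ for $a\ne a^\star$, while
$$\|P_{a^\star}^{k-1}\|_F^2=1+(\lambda/(k-1))^{2k-2}.$$
Fix $0<\delta<\min\{\beta,\,1/(k^2+k)\}$ and let $d=\lceil A^{1/k}n^\delta\rceil$. For each $a$, use $d$-ary double trees for $(a,a)$ of depth $k-1$. By (13), a median of means over $O((1+n/d^{2k-2})\log n)$ trees per action identifies $a^\star$ w.h.p.

The number of internal nodes is $O\big((Ad^{k-2}+An/d^k)\log n\big)$, which is at most $n^{1-\delta}$ because $A\le\sqrt n$. Lemma 3 fills the forest in $O(nd)$ transitions, and Lemma 6 then recovers $f$.

**Lower bound.** We may assume that $\beta<\kappa/k$ and $N=\lfloor n^{1-\beta}A^{1/k}\rfloor$. Write the contexts as $(v,j)\in[m]\times\{\pm1\}^k$, with $m=n/2^k$. Set $f_i(v,j)=j_i\sigma_{v,i}$, with independent uniform signs $\sigma_{v,i}$.

Attach to each play an independent uniform index $i\in[k-1]$. Given $i$, let $a^\star$ use the kernel $(1+\lambda f_i(x)f_{i+1}(y))/n$. Averaging over $i$ gives the shift model. Include these indices in the data.

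A play of $a$ from $(u,\cdot)$ to $(v,\cdot)$ with index $i$ defines an edge from $(u,i)$ to $(v,i+1)$. As in (4), the likelihood ratio against $\mathbb P_0$ equals $1$ whenever these edges form a forest.

Work under $\mathbb P_0$ and keep the first $B=\lceil N\log n/A\rceil=o(n)$ plays of $a$. Averaged over $a$, these are all of its plays w.h.p. Build $\mathcal G$ as in Appendix A.3, now with nodes carrying the vertices $(v,i)$ and with links between nodes that carry the same vertex. A new node links to a given earlier node with conditional probability at most $1/m$.

W.h.p. at most $D=2N/m$ actions are taken at each $v\in[m]$. Trees have depth at most $k-1$, so each then has at most $2D^{k-1}$ nodes. Fix $j=\lceil1/\beta\rceil$ and put
$$V=2^{j+1}D^{k-1},\qquad\pi=4BV/m=O(n^{-k\beta}\log n).$$

For a given root, count the links that touch its component while that component has at most $V$ nodes. The conditional probabilities of these events add up to at most $\pi$. So the probability that some root sees $j$ of them is at most $2B\pi^j=o(1)$.

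Suppose that some component comes to contain more than $2^j$ trees. Trace the first such component backwards through its mergers, always following the side with more trees. This reaches a root that saw at least $j$ links of the kind just counted. Hence w.h.p. all components have at most $V$ nodes. While this holds, the total probability that a link closes a cycle is at most $2BV/m=o(1)$.

So, averaged over $a$, w.h.p. the action $a$ is played at most $B$ times and its plays form a forest. This event has the same probability under $\mathbb P_a$. On this event, the signs of all but $o(m)$ indices $v$ remain independent and uniform given the data. By Hoeffding's inequality and a union bound over relabelings, w.h.p. any estimate is correct on at most $(2^{-k}+o(1))n$ contexts. ∎

## E Proof of Corollary 1 – Reward-Free RL

Run Algorithm 2, and suppose that it recovers $f$. Every latent state is reached with probability at least $1/(\eta S)$ at each step. So $O((n+A\log n)/\varepsilon^2)$ further transitions provide $C\log n/\varepsilon^2$ outcomes of every pair $(s,a)$, and $Cn/\varepsilon^2$ draws from every $q(\cdot\mid s)$.

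Take $C$ large. By Hoeffding's and McDiarmid's inequalities, all empirical rows of the $p_a$ and all empirical emission distributions are then within $\varepsilon/(2L)$ of the truth in $\ell_1$. These events hold together with probability at least $1-1/n$. On them, every row of the estimated kernel $\hat P_a$ is within $\varepsilon/L$ of the true row in $\ell_1$.

For any Markov policy and any reward, (1) gives $\operatorname{span}(V_h)\le1+(1-1/L)\operatorname{span}(V_{h+1})$ for the true value functions. Hence $\operatorname{span}(V_h)\le L$. The difference between the estimated and the true return is a sum of at most $H$ expectations of terms $(\hat P_a-P_a)V_{h+1}(x)$. Each term has absolute value at most $\frac12\cdot\frac\varepsilon L\cdot L$.

The two returns thus differ by at most $H\varepsilon/2$, for all policies and rewards at once. The optimal policy of the estimated model therefore loses at most $H\varepsilon$. ∎
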